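\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\ub}{\overline{u}}
\newcommand{\sign}{\operatorname{sign}}

\begin{document}

\title{Switched control of a quantized integrator: invariance and limit cycles from a closed-form solution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the switched proportional-integral controller of Papadopoulos, Terraneo, Leva, and Prandini for a discrete-time integrator with rounded input, rounded output, and a constant disturbance. For a gain $1<\alpha<3/2$, these authors proved that solutions starting in a certain region near the origin visit at most two quantized states, and that they become periodic exactly when the disturbance is rational. We give a short proof of both theorems, under their original hypotheses, by writing down these solutions and checking them by substitution. A separate argument proves the global attractiveness that had been observed numerically for $5/4<\alpha<3/2$ and a disturbance that is not a half-integer, with one necessary exception: an integer disturbance combined with a half-integer initial error.
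\end{abstract}

\section{Introduction}

The subject of this paper is a discrete-time feedback loop in which both the measurement and the control action are rounded to integers. The process is an integrator with a unit delay, and a constant disturbance acts on its input. Loops of this kind arise in computing systems, for instance in clock synchronization~\cite{qacs}.

An integer control action cannot cancel a non-integer disturbance, so some oscillation of the measured error is unavoidable. Papadopoulos, Terraneo, Leva, and Prandini~\cite{source} analyze a proportional-integral (PI) controller that rounds its own state whenever the measured error is zero (see also~\cite{iccps}). For a gain $1<\alpha<3/2$, their main result says that, from a suitable region of the state space, the quantized error has an excursion of at most one unit~\cite[Theorem~III.1]{source}. They then characterize the limit cycles in the resulting invariant set~\cite[Theorem~V.1]{source}. Our aim is a simpler proof of both results.

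The proof starts from the ramp obtained by integrating the rounding error of the disturbance, with no feedback. The increments of the rounded ramp form a binary sequence, in which two ones are never adjacent because the slope is at most $1/2$. For such a sequence the two modes of the controller reduce to a single equation, and a substitution shows that the sequence is the quantized error of the closed loop. Invariance, minimality, periodicity, and the range of the error are then read from one formula.

The literature on quantized control provides the background. Convergence to a set takes the place of asymptotic stability when an unstable system is measured with a fixed finite resolution~\cite{delchamps}, and assigned quantizers on both input and output are treated in~\cite{picasso}. Our tool comes from elsewhere. The increments of a rounded ramp are the classical mechanical sequences~\cite{morse}, \cite[Ch.~2]{lothaire}. They are known to describe the first-order sigma-delta modulator with constant input, whose state follows a circle rotation and is periodic for rational inputs~\cite{gray,friedman}; see~\cite{thao} for higher orders. We borrow this description and show that it solves the switched loop. No result of these works is needed in the proofs.

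The closest work is~\cite{source} itself, which contains the only earlier proofs of the two theorems that we know of. There, invariance is proved by following the state through the possible sequences of modes until it returns to the initial region. Periodicity is proved by computing the waiting time between switches, iterating the associated return map, bounding its range, and counting threshold crossings. Two facts used below also appear in that analysis: a nonzero quantized error lasts a single step, and over a period the switches balance the accumulated disturbance. Here both are immediate from the formula, and the mode tracking, waiting times, return map, and crossing count are not needed. As in~\cite{source}, the analysis is specific to this process and controller.

Section~\ref{sec:scheme} recalls the control scheme. Section~\ref{sec:inv} proves the invariance theorem. Section~\ref{sec:reach} proves a corrected form of the attractiveness statement that~\cite{source} supports numerically; no other section depends on it. Section~\ref{sec:cycles} proves the limit cycle theorem, Section~\ref{sec:sim} compares the formula with published simulations, and Section~\ref{sec:concl} draws conclusions.

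\section{The switched control scheme}
\label{sec:scheme}

\subsection{Notation}

We write $\lfloor z\rfloor$ for the floor of $z$ and set $\sign(0)=0$. A half-integer is an element of $\mathbb{Z}+\frac12$.

\begin{definition}[Rounding operator and rounding error]
For real $z$, $\rho(z)$ is the integer nearest to $z$, with ties broken away from zero, and $\Delta_z:=z-\rho(z)$.
\end{definition}

Thus $\rho$ is odd, $|\Delta_z|\le\frac12$, and
\begin{equation}
\rho(z)=\lfloor z+\tfrac12\rfloor \qquad\text{for } z>-\tfrac12 .
\label{eq:floor}
\end{equation}

\subsection{The closed-loop system}

Let $e$ be the error, $u$ the control variable, $d$ the constant disturbance, and $\ub:=u+\rho(d)$. The results of~\cite{source}, like ours, are stated for the system
\begin{equation}
e(k+1)=e(k)+\rho(\ub(k))+\Delta_d,
\label{eq:plant}
\end{equation}
\begin{equation}
\ub(k+1)=
\begin{cases}
\rho(\ub(k))+\rho(e(k)),\\
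\qquad\qquad\text{if }\rho(e(k+1))=0,\\[2pt]
\ub(k)+\rho(e(k))-\alpha\rho(e(k+1)),\\
\qquad\qquad\text{otherwise.}
\end{cases}
\label{eq:ctrl}
\end{equation}
We call $(\rho(e),\rho(\ub))$ the \emph{quantized state}.

Since $\rho$ is odd, changing the signs of $e$, $\ub$, and $\Delta_d$ maps solutions to solutions. All three theorems below respect this symmetry, so in the proofs we take $0\le\Delta_d\le\frac12$.

\section{Invariant set analysis}
\label{sec:inv}

We begin with the main result of~\cite{source}.

\begin{theorem}
\label{th:inv}
Let $1<\alpha<\frac32$. Suppose that at some time a solution of \eqref{eq:plant}--\eqref{eq:ctrl} lies in the region
\begin{equation}
|e|<\tfrac12,\quad |\ub|<\tfrac12,\quad
1\le\alpha-\ub\sign(\Delta_d)<\tfrac32 .
\label{eq:region}
\end{equation}
From then on its quantized state belongs to
\[
\mathcal S:=\{(0,0),\ (\sign(\Delta_d),-\sign(\Delta_d))\}.
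\]
Each point of $\mathcal S$ is visited infinitely often, so $\mathcal S$ cannot be replaced by a smaller set.
\end{theorem}

\begin{proof}
Let \eqref{eq:region} hold at time $0$. Put $N(-1):=0$ and, for $k\ge0$,
\begin{equation}
\begin{aligned}
N(k)&:=\lfloor e(0)+k\Delta_d+\tfrac12\rfloor,\\
b(k)&:=N(k)-N(k-1).
\end{aligned}
\label{eq:ramp}
\end{equation}
Then $N(0)=b(0)=0$. Since $0\le2\Delta_d\le1$, the sequence $N$ is nondecreasing and rises by at most $1$ in two steps, so
\begin{equation}
b(k)\in\{0,1\},\qquad b(k)\,b(k+1)=0.
\label{eq:isolated}
\end{equation}
We claim that $(e,\ub)$ equals the pair $(E,U)$ given by
\begin{gather*}
E(k):=e(0)+k\Delta_d-N(k-1),\\
U(0):=\ub(0),\qquad U(k+1):=(U(k)-\alpha)\,b(k+1).
\end{gather*}
By \eqref{eq:isolated}, $U(k)=-\alpha b(k)$ for $k\ge2$.

We first round $E$ and $U$. We have $E(k)>-\frac12$, because $E(k)=e(0)$ if $k\Delta_d=0$, and $E(k)\ge\Delta_d-\frac12$ otherwise. Hence \eqref{eq:floor} gives $\rho(E(k))=b(k)$. Also $\rho(U(k))=-b(k)$. For $k\ge2$ this holds because $\rho(-\alpha)=-1$. For $k=0,1$ it follows from the second and third conditions in \eqref{eq:region}, as $b(1)=1$ requires $\Delta_d>0$.

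With these roundings, \eqref{eq:plant} and \eqref{eq:ctrl} for the pair $(E,U)$ read
\begin{align*}
E(k+1)&=E(k)-b(k)+\Delta_d,\\
U(k+1)&=(U(k)+b(k)-\alpha)\,b(k+1).
\end{align*}
The first holds by \eqref{eq:ramp} and the second by \eqref{eq:isolated}. The initial values agree, so the claim follows.

The quantized state is therefore $(b(k),-b(k))$. If $\Delta_d=0$, then $b\equiv0$. Otherwise the ones of $b$ have frequency $\lim_k N(k)/k=\Delta_d\in(0,\frac12]$, so both values occur infinitely often.
\end{proof}

We record the solution just found. It contains the relation between $\ub$ and $\rho(e)$ of~\cite[Proposition~III.2]{source}.

\begin{proposition}
\label{pr:formula}
Let $1<\alpha<\frac32$ and $\Delta_d\ge0$, and let \eqref{eq:region} hold at time $0$. With $N$ and $b$ as in \eqref{eq:ramp}, $\rho(e)=-\rho(\ub)=b$ and
\begin{align}
e(k)&=e(0)+k\Delta_d-N(k-1), && k\ge0,\label{eq:e}\\
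\ub(k)&=-\alpha\rho(e(k)), && k\ge2.\label{eq:u}
\end{align}
\end{proposition}

\begin{proof}
This is the identity $(e,\ub)=(E,U)$ proved above.
\end{proof}

For example, take $\Delta_d=\frac25$ and $e(0)=\ub(0)=0$. From time $1$ on, $b$ repeats the block $0,1,0,1,0$, and $e$ repeats the block $\frac25,\frac45,\frac15,\frac35,0$.

\section{Analysis of reachability and global attractiveness}
\label{sec:reach}

On the basis of a numerical study, \cite[Statement~1]{source} asserts that $\mathcal S$ attracts all solutions when $\frac54<\alpha<\frac32$ and $|\Delta_d|<\frac12$. One case has to be excluded. If $\Delta_d=0$ and $e(0)$ is a half-integer, then $e$ remains a half-integer and $\rho(e)$ never vanishes. We show that there is no other exception, by attaching a binary sequence similar to $b$ to an arbitrary solution.

\begin{theorem}
\label{th:reach}
Let $\frac54<\alpha<\frac32$ and $|\Delta_d|<\frac12$. If $\Delta_d=0$, assume also that $e(0)$ is not a half-integer. Then the solution of \eqref{eq:plant}--\eqref{eq:ctrl} reaches region \eqref{eq:region} in finite time.
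\end{theorem}

\begin{proof}
Put $\beta:=\alpha-1\in(\frac14,\frac12)$ and
\begin{gather*}
w:=\ub+\rho(e),\qquad r:=\rho(\ub)+\rho(e),\\
c(k):=\Delta_{e(k)}+\Delta_d-\Delta_{e(k+1)}.
\end{gather*}
Then $r$ is an integer and $|w-r|\le\frac12$. Equation \eqref{eq:plant} gives $\rho(e(k+1))=r(k)+c(k)$, so $c(k)$ is an integer, and \eqref{eq:ctrl} becomes
\begin{equation}
w\mapsto
\begin{cases}
r, & \text{if } r+c=0,\\
w-\beta(r+c), & \text{otherwise.}
\end{cases}
\label{eq:w}
\end{equation}

By telescoping, a sum of $m$ consecutive terms of $c$ differs from $m\Delta_d$ by at most $1$. If $\Delta_d>0$, this gives $c(k)>-1$ and $c(k)+c(k+1)<2$. If $\Delta_d=0$, then $e$ moves by integers and avoids ties, so $c\equiv0$. In both cases $c$ is binary and has no adjacent ones. Its ones have frequency $\Delta_d<\frac12$, so the block $0,0$ occurs infinitely often.

If $r(k)=c(k)=0$, then $\rho(e(k+1))=0$ and $\ub(k+1)=0$, so \eqref{eq:region} is reached. Suppose that this never happens.

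While $r\le-2$, each step raises $w$ by at least $\beta$. While $r\ge1$, each step lowers $w$ by at least $\beta$, to a value greater than $r-\frac12-\frac12(r+1)\ge-\frac12$, so the next $r$ is nonnegative. Hence $r\in\{-1,0\}$ at some time. The moves then allowed by \eqref{eq:w} are
\begin{align*}
(r,c)=(-1,0):&\quad w\mapsto w+\beta\in(-\tfrac32,0),\\
(r,c)=(-1,1):&\quad w\mapsto-1,\\
(r,c)=(0,1):&\quad w\mapsto w-\beta\in(-1,\tfrac12),
\end{align*}
and all of them keep $r$ in $\{-1,0\}$.

From that time on, each zero of $c$ adds $\beta$ to $w$, and each one leaves $w\ge-1$. Since $w$ is bounded, $c$ has infinitely many ones, so a block $1,0,0$ occurs. After this block, $w\ge-1+2\beta>-\frac12$. But $w>-\frac12$ forces $r=0$, hence $c=1$, and the next term of $c$ is $0$. These two moves subtract and add $\beta$, which restores the value of $w$. Thus $c$ alternates forever, although $0,0$ occurs infinitely often. This is a contradiction.
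\end{proof}

\begin{remark}
The constant $\frac54$ cannot be lowered. For $1<\alpha<\frac54$ and $\Delta_d=\frac13$, the three states $(e,\ub)=(-\frac13,-1)$, $(-1,\alpha-1)$, $(-\frac23,2\alpha-2)$ form a cycle whose quantized states lie outside $\mathcal S$.
\end{remark}

\section{Limit cycle analysis}
\label{sec:cycles}

We now read the periodic solutions from Proposition~\ref{pr:formula}. As in the proof and examples of~\cite[Section~V]{source}, an excursion of the quantized state from $(0,0)$ to the other point of $\mathcal S$ and back counts as one switch.

\begin{definition}[$n$-periodic limit cycle of period $m$]
Let $n$ and $m$ be positive integers. A solution is an \emph{$n$-periodic limit cycle of period $m$} if $(e,\ub)(k+m)=(e,\ub)(k)$ for all large $k$, with $n$ switches in each period.
\end{definition}

\begin{theorem}
\label{th:cycles}
Let $1<\alpha<\frac32$, and consider any solution of \eqref{eq:plant}--\eqref{eq:ctrl} whose quantized state stays in $\mathcal S$ from some time on. It is an $n$-periodic limit cycle of period $m$ if and only if
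\[
|\Delta_d|=\frac nm .
\]
\end{theorem}

\begin{proof}
The quantized state cannot rest at $(1,-1)$, where $e$ falls by at least $\frac12$ per step. So some step leads from $\mathcal S$ to $(0,0)$, and by \eqref{eq:ctrl} it sets $\ub=0$. The solution is then in region \eqref{eq:region}; call this time $0$. By Proposition~\ref{pr:formula} and \eqref{eq:isolated}, the switches correspond to the ones of $b$, and
\[
e(k+m)-e(k)=m\Delta_d-\sum_{j=k}^{k+m-1}b(j).
\]
On an $n$-periodic limit cycle of period $m$, this reads $0=m\Delta_d-n$ for large $k$.

Conversely, let $m\Delta_d=n$. By \eqref{eq:ramp}, the sum equals $N(k-1+m)-N(k-1)=n$ for every $k\ge1$. So $e$ has period $m$ from time $1$, with $n$ switches per period, and by \eqref{eq:u} $\ub$ has period $m$ from time $2$.
\end{proof}

The inequality $n<m$ in~\cite[Theorem~V.1]{source} is automatic, since $|\Delta_d|\le\frac12$. We did not assume that $n$ and $m$ are coprime; the least period is the denominator of $|\Delta_d|$ in lowest terms. The formula also yields the error bounds of~\cite[Corollary~V.2]{source}, here including the case $|\Delta_d|=\frac12$.

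\begin{corollary}
Let $1<\alpha<\frac32$, and let $\Delta_d\ne0$ be rational. Every solution that satisfies \eqref{eq:region} at time $0$ is periodic from time $2$, and its quantized error has excursion $1$. For $k\ge1$, $e(k)$ lies in $[\Delta_d-\frac12,\Delta_d+\frac12)$ if $\Delta_d>0$, and in $(\Delta_d-\frac12,\Delta_d+\frac12]$ if $\Delta_d<0$.
\end{corollary}

\begin{proof}
The excursion is given by Theorem~\ref{th:inv}, and periodicity by the last paragraph of the preceding proof. For $\Delta_d>0$, \eqref{eq:e} says that $e(k)-\Delta_d+\frac12=z-\lfloor z\rfloor\in[0,1)$, where $z=e(0)+(k-1)\Delta_d+\frac12$. The case $\Delta_d<0$ follows by symmetry.
\end{proof}

\section{Comparison with simulation results}
\label{sec:sim}

The formula can be checked against the simulations of~\cite{source}. Let $1<\alpha<\frac32$ and $e(0)=\ub(0)=0$. Since $b^2=b$, the root mean square of the quantized error over $H$ steps is
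\[
\sqrt{\frac1H\sum_{k=0}^{H-1}\rho(e(k))^2}
=\sqrt{\frac{\lfloor (H-1)|\Delta_d|+\frac12\rfloor}{H}},
\]
which tends to $\sqrt{|\Delta_d|}$ as $H\to\infty$. For $H=1000$, truncation to three decimals reproduces the switched PI column of~\cite[Table~I]{source}. For instance, $|\Delta_d|=0.01$, $0.2$, and $\sqrt2-1$ give $0.100$, $0.447$, and $0.643$.

\section{Conclusions and future work}
\label{sec:concl}

For $1<\alpha<\frac32$ and an initial state in region \eqref{eq:region}, the quantized error of the switched loop is the increment of a rounded ramp. The invariance and limit cycle theorems of~\cite{source} both follow from this fact, and a similar binary sequence gives global attractiveness under the hypotheses of Theorem~\ref{th:reach}.

All the results concern a single integrator and a constant disturbance. Time-varying disturbances and processes of higher order are left for further study.

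\end{document}
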